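\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bF}{\overline F}
\newcommand{\bG}{\overline G}
\newcommand{\bH}{\overline H}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\hb}{\widehat\beta}
\newcommand{\toP}{\xrightarrow{\Pp}}
\newcommand{\toD}{\xrightarrow{\mathcal D}}

\title{\textbf{The Range of Validity of the Powered Nelson--Aalen\\ Tail Index Estimator: A Gumbel Characterization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

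\begin{document}
\maketitle

\begin{abstract}
The powered and truncated Nelson--Aalen estimator of Necir, Guesmia and Meraghni takes its exponent and its standard error from the observed fraction of uncensored extremes. Both were derived for Pareto-type censoring. We ask for which censoring distributions the resulting Gaussian inference is correct. If the logarithm of the observations lies in the Gumbel domain of attraction, the studentized estimator is asymptotically standard normal above an explicit critical power and is not tight below it. The uncensored fraction may vanish or oscillate. Our main result is the converse: a standard normal limit for one power $\beta>1$, along one regular sequence of ranks, forces the Gumbel domain. The converse requires the number of uncensored points among the top $k$ to be of larger order than $\sqrt k$, and a counterexample shows that this requirement cannot be removed. We also give a standard error that remains valid outside the Gumbel domain, and we treat bounded and discrete censoring.
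\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 62G32; 62N02; 62E10; 60F05.

\section{Introduction}\label{sec1}
Let $X$ and $C$ be independent positive random variables with distribution functions $F$ and $G$, where $F$ is continuous. We observe $n$ independent copies of
\[
Z=\min(X,C),\qquad \delta=\ind_{\{X\le C\}}.
\]
The survival function of $Z$ is $\bH=\bF\,\bG$, its right endpoint is $x^*\le\infty$, and $U_H(t)=H^{\leftarrow}(1-1/t)$. The order statistics are $Z_{1:n}\le\dots\le Z_{n:n}$, with concomitants $\delta_{[i:n]}$. For a rank $k=k_n$, a truncation index $m=m_n$ and a power $\beta$, put
\[
\widehat p_k=\frac1k\sum_{i=1}^k\delta_{[n-i+1:n]},\qquad
\alpha_n=\frac{\beta}{\widehat p_k},\qquad
\pi_i=\alpha_n\frac{\delta_{[n-i+1:n]}}{i}\exp\Big\{-\alpha_n\sum_{j=i}^k\frac{\delta_{[n-j+1:n]}}{j}\Big\}.
\]
\citet{NGM}, hereafter NGM, estimate the extreme-value index $\gamma_1$ of $F$ by
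\begin{equation}\label{est}
\hg=\alpha_n\sum_{i=m}^k\pi_i\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}}.
\end{equation}
This is the right-continuous version, which they recommend and use in their computations. They assume that $\bF$ and $\bG$ are both second-order regularly varying, so that $\widehat p_k$ has a limit in $(0,1)$. When the bias is negligible, their Theorem~3 gives, for $\beta>1$,
\begin{equation}\label{nominal}
\mathcal T_n(\beta):=\frac{\sqrt{(2\beta-1)k\widehat p_k}}{\beta}\,\frac{\hg-\gamma_1}{\hg}\toD\mathcal N(0,1).
\end{equation}
We call \eqref{nominal} the \emph{nominal limit}. We set $\hg=0$ if $\widehat p_k=0$, and $\mathcal T_n=-\infty$ if $\hg=0$.

No parameter of $G$ appears in \eqref{nominal}, so the statement makes sense under any censoring. For which $G$ is it true? The question matters in practice. NGM note that their two data sets need not have Pareto-type censoring, and they leave bounded and discrete censoring open.

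\subsection{Scope of the assumptions}
The distribution $G$ is arbitrary, except that $H$ has no atom at $x^*$. (With such an atom, the top $k=o(n)$ observations are all censored with probability tending to one.) Ties occur almost surely only among censored observations, so \eqref{est} does not depend on how they are ordered. We assume that $F$ is absolutely continuous on a left neighborhood of $x^*$ and that
\begin{equation}\label{vonmises}
\varrho(x):=\gamma_1\frac{xF'(x)}{\bF(x)}\longrightarrow1,\qquad x\uparrow x^*.
\end{equation}
For $x^*=\infty$ this is the von Mises condition. For $x^*<\infty$ it makes $\gamma_1$ the local Pareto index at $x^*$. The exact Pareto model is the main case to keep in mind.

\subsection{Earlier work}
\citet{EFG}, hereafter EFG, adapted the Hill estimator to censoring by dividing it by $\widehat p_k$. Kaplan--Meier and Nelson--Aalen integral estimators were studied by \citet{WW14}, \citet{BR} and \citet{MNS}. Weighted versions that accommodate strong Pareto-type censoring appear in \citet{BWW}, \citet{BAB} and NGM. \citet{WW21} allow a vanishing uncensored fraction, for different estimators and within specified families of tails. Recent work covers heteroscedastic and multivariate data \citep{BH,Bladt}. As far as we know, this literature gives only sufficient conditions on the censoring tail. We know of no result that recovers the shape of that tail from the limit law of a tail-index estimator.

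The closest analogue of our converse is de Haan's moment criterion \citep[Theorem~1.2.2]{dHF}. It says that a law is in the Gumbel domain if and only if the second moment of its excess, divided by the squared mean excess, tends to $2$. There too, one scalar identity at all high thresholds determines the tail. Our identity involves the reciprocal of the survival function, with the mean excess inside an exponent, and it needs a different argument.

\subsection{Local scale, local shape and the critical power}
For a small tail probability $v$, which we call a \emph{level}, define
\begin{equation}\label{shape}
Q(v)=\log U_H(1/v),\qquad
p(v)=\frac1{\gamma_1v}\int_{Q(v)}^\infty\bH(e^t)\,dt,\qquad
S_v(u)=\frac{\bH(e^{Q(v)+\gamma_1p(v)u})}{v},\quad u\ge0.
\end{equation}
Thus $\gamma_1p(v)$ is the mean log-excess in the top fraction $v$ of the population. By \eqref{vonmises}, $p(v)$ is also asymptotically equivalent to the uncensored proportion in that fraction. The \emph{shape} $S_v$ is the survival function of the log-excess rescaled to mean one. The variable $\log Z$ is in the Gumbel max-domain of attraction if and only if
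\begin{equation}\label{gumbel}
S_v(u)\longrightarrow e^{-u}\quad\text{as }v\downarrow0,\quad\text{for every }u>0;\tag{G}
\end{equation}
see \citet{BdH} and \citet[Theorem~1.2.5]{dHF}. In that domain $\bH(x-)/\bH(x)\to1$, so atoms play no role. Condition \eqref{gumbel} covers Pareto-type, lognormal and Weibull censoring.

Write $p_n=p(k/n)$, $S_n=S_{k/n}$ and $N_n=kp_n$. The last quantity is asymptotically the expected number of uncensored extremes. Let $\varepsilon_n$ be the supremum of $|\varrho-1|$ over $[U_H(n/(2k)),x^*)$. Throughout the paper we assume \eqref{vonmises} and
\begin{equation}\label{standing}
k/n\to0,\qquad N_n\to\infty,\qquad \sqrt{N_n}\,\varepsilon_n\to0,\qquad 1\le m=O(\log k).
\end{equation}
The third condition makes the bias due to $F$ negligible. The fourth includes the choice $m=\max\{3,\lfloor\log\log k\rfloor\}$ of NGM, and also $m=1$.

For $\theta>0$, say that a sequence of pairs $(S_n,N_n)$ has property $\mathrm P(\theta)$ if
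\[
\liminf_{n\to\infty}\ \inf_{0\le u\le\theta^{-1}\log N_n}e^{\theta u}S_n(u)>0.
\]
This bounds the speed at which the risk set shrinks, and it becomes weaker as $\theta$ grows. The \emph{critical power} is
\begin{equation}\label{critical}
\beta_c=\tfrac12\inf\{\theta>0:\mathrm P(\theta)\text{ holds}\},\qquad\inf\emptyset=\infty.
\end{equation}
Under \eqref{gumbel} we have $\beta_c\ge1/2$.

\subsection{Why one variance identity determines the tail}\label{sec:why}
If $S_n$ converges to $S$ and the far tail is negligible, the limiting variance of $\sqrt{N_n}(\hg/\gamma_1-1)$ turns out to be $\beta^2\int_0^\infty e^{-2\beta u}S(u)^{-1}du$. The nominal limit then requires
\begin{equation}\label{identity}
\int_0^\infty\frac{e^{-2\beta u}}{S(u)}\,du=\frac1{2\beta-1}.
\end{equation}
For $\beta=1$, the Cauchy--Schwarz inequality and $\int S\le1$ give $S(u)=e^{-u}$. For $\beta>1$, equation \eqref{identity} has non-exponential solutions.

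However, as $n$ grows the threshold passes through all high levels, so \eqref{identity} must also hold for the rescaled excess laws of $S$. Differentiating in the threshold gives an equation that factors, as Clairaut's equation does. Either the mean excess is locally constant, or the exponent is a stationary point of the variance. We show that the second branch is incompatible with unbounded support. The other main step is to control the far tail using only the tightness of $\mathcal T_n(\beta)$.

Section~\ref{sec2} contains the limit theorems and Section~\ref{sec3} their consequence for extreme quantiles. Section~\ref{sec4} works out examples and Section~\ref{sec5} concludes. The proofs are in Appendices~\ref{appA} and~\ref{appB}.

\section{Asymptotic theory under general censoring}\label{sec2}
\begin{theorem}[Normality in the Gumbel domain]\label{th1}
Assume \eqref{gumbel}. If $\beta>\beta_c$, the nominal limit \eqref{nominal} holds. If $1/2<\beta<\beta_c$, the sequence $\mathcal T_n(\beta)$ is not tight.
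\end{theorem}

The converse uses two further conditions:
\begin{gather}
k_n\text{ is nondecreasing and }\limsup_{n\to\infty}k_{2n}/k_n<2,\label{K}\tag{K}\\
kp_n^2\longrightarrow\infty.\label{R}\tag{R}
\end{gather}
Condition \eqref{K} holds for $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and for powers of $\log n$. Condition \eqref{R} says that $N_n/\sqrt k\to\infty$. It is automatic when $\liminf p_n>0$.

\begin{theorem}[One power forces the Gumbel domain]\label{th2}
Assume \eqref{K} and \eqref{R}. If the nominal limit \eqref{nominal} holds for a single $\beta>1$, then \eqref{gumbel} holds and $\beta\ge\beta_c$. Consequently, for every $\beta>1$ with $\beta\ne\beta_c$,
\[
\mathcal T_n(\beta)\toD\mathcal N(0,1)
\quad\Longleftrightarrow\quad
\log Z\text{ is in the Gumbel domain and }\beta>\beta_c.
\]
The nominal limit holds for all $\beta>1$ if and only if \eqref{gumbel} holds and $\beta_c\le1$.
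\end{theorem}

In particular, outside the Gumbel domain no choice of $\beta>1$ makes the nominal standard error correct. Without \eqref{R} this conclusion is false.

\begin{theorem}[Exceptional censoring distributions]\label{th3}
Let $\bF(x)=1/x$ for $x\ge1$, and fix $\beta>1$. There are a continuous $G$ with unbounded support and a sequence $k$ satisfying \eqref{standing} and \eqref{K}, with $kp_n^2\to0$, for which \eqref{nominal} holds and \eqref{gumbel} fails.
\end{theorem}

The construction switches censoring off on widely separated intervals, whose lengths are tuned to $\beta$ so that \eqref{identity} holds outside them. They contain too few observations for $Z_{n-k:n}$ to fall inside one.

Outside the Gumbel domain, inference can be restored by changing the standard error.

\begin{theorem}[Inference without a limiting shape]\label{th4}
Assume \eqref{gumbel} or \eqref{R}, and let $\beta>0$.
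\begin{enumerate}
\item[(i)] If $\beta>\beta_c$ and $\widehat s^{\,2}=\sum_{i=m}^k\pi_i^2$, then $(\hg-\gamma_1)/(\hg\,\widehat s)\toD\mathcal N(0,1)$.
\item[(ii)] If $m$ is bounded, then $\hg\toP\gamma_1$ if and only if $N_nS_n(u)\to\infty$ for every $u>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with NGM]
If $\bG$ is regularly or slowly varying, Karamata's theorem and Potter's bounds give \eqref{gumbel} and $\beta_c=1/2$ for every intermediate $k$. Theorem~\ref{th1} then applies to all $\beta>1/2$, with no second-order condition on $G$ and no need for $m\to\infty$. NGM also allow a nonzero limiting bias, a nondifferentiable $F$ and polynomial $m$. We do not treat these cases.
\end{remark}

\begin{remark}[Comparison with EFG]
In the exact Pareto model the EFG estimator is a ratio of exposure to occurrences, and its variance does not involve the shape $S_v$. The restriction found in Theorem~\ref{th2} therefore comes from the power weighting and its nominal standard error. It is not a limit on what can be estimated.
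\end{remark}

\section{Extreme quantile estimation}\label{sec3}
Let $q_n=F^{\leftarrow}(1-\nu_n)$ and $t_n=Z_{n-k:n}$, and let $\bF_n^{(\mathrm{NA})}$ be the Nelson--Aalen survival estimator. The Weissman-type estimator of NGM and its plug-in standard error are
\[
\widehat q_n=t_ne^{\hg\widehat L_n},\qquad
\widehat{\mathrm{se}}=\frac{\beta\,\hg\,\widehat L_n}{\sqrt{(2\beta-1)k\widehat p_k}},\qquad
\widehat L_n=\log\frac{\bF_n^{(\mathrm{NA})}(t_n)}{\nu_n}.
\]

\begin{theorem}[Range of validity for extreme quantiles]\label{th5}
Assume $x^*=\infty$, $\beta>1/2$, and \eqref{gumbel} or \eqref{R}. Suppose that $L_n:=\log\{\bF(t_n)/\nu_n\}\toP\infty$. Then $\log(\widehat q_n/q_n)/\widehat{\mathrm{se}}\toD\mathcal N(0,1)$ if and only if \eqref{nominal} holds.
\end{theorem}

Theorems~\ref{th1} and~\ref{th2} therefore also determine when the studentized log-quantile is asymptotically standard normal.

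\section{Applications to censoring models}\label{sec4}
\subsection{Light-tailed and oscillating censoring}
Put $q(y)=\log U_H(e^y)$. Suppose that $q$ is eventually absolutely continuous, with $q'$ regularly varying of index $-r\le0$, and that $\log k/\log n\to\kappa\in[0,1)$. Let $y=\log(n/k)$, $s=\kappa/(1-\kappa)$ and $\psi(z)=\int_0^z(1+x)^{-r}dx$. Then
\[
\gamma_1p_n=\int_0^\infty q'(y+x)e^{-x}dx\sim q'(y),\qquad \frac{\log N_n}{y}\to s.
\]
By the uniform convergence theorem, $S_n(u)=e^{-x}$ at a point $u=u(x)\sim y\psi(x/y)$, uniformly for $0<x\le(s+1)y$. The same calculation at a general level gives \eqref{gumbel}.

The ratio $z/\psi(z)$ is nondecreasing; read it as $1$ at $z=0$. If $\theta>s/\psi(s)$, then eventually $\theta u(x)\ge x$ for all $x\le\log N_n$, so $\mathrm P(\theta)$ holds. If $\theta<s/\psi(s)$, the property fails at $x=\log N_n$. Hence $\beta_c=s/\{2\psi(s)\}$, which gives the following values.
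\begin{center}
\begin{tabular}{lcc}\toprule
Censoring & Order of $p_n$ & $\beta_c$\\\midrule
Hazard of $\log C$ equal to $2+\sin\log\log t$ & $1$, with no limit & $1/2$\\[1mm]
Lognormal & $(\log n)^{-1/2}$ & $\{1+(1-\kappa)^{-1/2}\}/4$\\[1mm]
Weibull, including exponential & $(\log n)^{-1}$ & $\kappa/\{2(1-\kappa)|\log(1-\kappa)|\}$\\\bottomrule
\end{tabular}
\end{center}
In the last two rows $\beta_c\to\infty$ as $\kappa\uparrow1$, so $\beta>1$ alone is not sufficient. Under such light-tailed censoring and with $\kappa>0$, condition \eqref{standing} requires $F$ to be very close to a Pareto law.

\subsection{Discrete censoring}
For integer-valued $C$ with unbounded support, \eqref{gumbel} requires $\Pp(C=j)/\Pp(C\ge j)\to0$. Take $F$ exactly Pareto and $k=\lfloor\sqrt n\rfloor$. Under exponential censoring, $\beta_c=1/(2\log2)<1$, and \eqref{nominal} holds for every $\beta>1$.

Now round the censoring times up to integers. This changes $\bH$ and $p(v)$ by bounded factors, so \eqref{R} still holds and $\beta_c$ remains finite. But \eqref{gumbel} fails. By Theorem~\ref{th2}, the nominal limit now fails for every $\beta>1$. Theorem~\ref{th4}(i) gives valid intervals for $\beta>\beta_c$.

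\subsection{Bounded censoring}
\begin{proposition}[Polynomial endpoint]\label{bounded}
Suppose that $x^*<\infty$ and that $s\mapsto\bG(x^*-s)$ is regularly varying at zero with index $\lambda>0$. Then, for every $\beta>0$,
\[
\hg\toP\gamma_1\big[1-e^{-\beta(\lambda+1)}\{1+\beta(\lambda+1)\}\big]<\gamma_1.
\]
\end{proposition}
Uniform entry into a study with a fixed closing date gives $\lambda=1$. For the powers $\beta=1.01$, $1.30$ and $2$ used by NGM, the limits are about $0.60\gamma_1$, $0.73\gamma_1$ and $0.91\gamma_1$, even when $F$ is exactly Pareto.

\section{Conclusion}\label{sec5}
The exponent $\beta/\widehat p_k$ matches the weights of the estimator to the mean log-excess of the observations, whether or not $\widehat p_k$ has a positive limit. Under \eqref{K} and \eqref{R}, and away from the critical power, the nominal limit holds for $\beta>1$ exactly when the rescaled log-excesses become exponential and $\beta>\beta_c$. We have not decided the boundary case $\beta=\beta_c$, nor classified the exceptional distributions that appear when \eqref{R} fails. All results are asymptotic, and finite-sample coverage has not been studied.

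\appendix
\section{Proofs of the main results}\label{appA}
We first reduce the problem to a deterministic level and then prove the theorems, using the auxiliary results of Appendix~\ref{appB}. Positive constants $c,C$ may change from line to line. Convergence of shapes means convergence at the continuity points in $(0,\infty)$ of a right-continuous limit. We set $S(0-)=1$ for every shape.

Let $V_j=\bH(Z_j)+W_j\{\bH(Z_j-)-\bH(Z_j)\}$, where the $W_j$ are independent uniform variables, independent of the data. The $V_j$ are uniform and $\log Z_j=Q(V_j)$. The random level $\widehat v=V_{k+1:n}$ equals $(k/n)\{1+O_\Pp(k^{-1/2})\}$. Call a deterministic sequence $v_n$ \emph{admissible} if $v_n=(k/n)\{1+O(k^{-1/2})\}$.

Condition on $\widehat v=v$, and write $p=p(v)$, $S=S_v$ and $N=kp$. The $k$ observations with $V_j<v$ give independent pairs $(u_i,\delta_i)$, where $u_i=\{\log Z_i-Q(v)\}/(\gamma_1p)$ and
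\[
\Pp(u_i>u)=S(u),\qquad \Pp(u_i\in du,\ \delta_i=1)=p\rho(u)S(u)\,du.
\]
Here $\rho(u)=\varrho(e^{Q(v)+\gamma_1pu})$, extended by $1$ beyond the support. A \emph{conditional model} is a sequence of such experiments with
\begin{equation}\label{cond}
N\to\infty,\qquad p\le2,\qquad\varepsilon:=\sup|\rho-1|=o(N^{-1/2}),\qquad mp=O(\log N).
\end{equation}
Under \eqref{gumbel} or \eqref{R}, every admissible sequence gives a conditional model. This follows from Lemma~\ref{level}, \eqref{standing} and $p\log k=p\log(N/p)\le2\log N+1$.

Let $Y(u)=\#\{i:u_i\ge u\}$ and $\mathsf N(u)=\#\{i:u_i\le u,\ \delta_i=1\}$. The process $\mathsf M=\mathsf N-\int pY\rho\,du$ is the sum of $k$ independent counting-process martingales $\mathsf M_i$ \citep{ABGK}. We use Lenglart's inequality in the following form: a locally square-integrable martingale started at zero with predictable variation $o_\Pp(c_n^2)$ is uniformly $o_\Pp(c_n)$. Put
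\[
h=\frac1{pY},\qquad h_0(u)=\frac1{NS(u-)},\qquad J=\ind_{\{Y\ge m\}},\qquad A(u)=\int_0^uJh\,d\mathsf N .
\]
Both $h$ and $h_0$ are nondecreasing. The compensator of $A$ is $\int J\rho\,du$, and the compensated process has predictable variation $\int Jh\rho\,du$. Hence, for deterministic $a=a_n\ge0$ and fixed $u$,
\begin{equation}\label{lln}
h(a+u)\toP0\ \text{ and }\ J(a+u)\toP1\quad\Longrightarrow\quad A(a+u)-A(a)\toP u.
\end{equation}
For $a\ge0$ and $b>0$, define
\[
\Gamma_a(b)=b^2\int_{(a,\infty)}(u-a)e^{-b\{A(u)-A(a)\}}dA(u),\qquad
\Pi_a(b)=b\int_{(a,\infty)}e^{-b\{A(u)-A(a)\}}dA(u).
\]
These depend only on the observations with $u_i>a$. Write $\Gamma=\Gamma_0$ and $\hb=\beta p/\widehat p_k$. Substitution in \eqref{est} gives
\begin{equation}\label{repr}
\hg/\gamma_1=\Gamma(\hb),\qquad \widehat s^{\,2}=\hb^2\int_0^\infty e^{-2\hb A}h\,dA.
\end{equation}
Since $k\widehat p_k$ is binomial with mean $N\{1+O(\varepsilon)\}$,
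\begin{equation}\label{pilot}
k\widehat p_k/N=1+O_\Pp(N^{-1/2}),\qquad \hb=\beta+O_\Pp(N^{-1/2}).
\end{equation}

\subsection{Proof of Theorem \ref{th1}: Normality in the Gumbel domain}
Let $\beta>\beta_c$. By Lemma~\ref{level}(iii), every admissible sequence has limiting shape $e^{-u}$ and satisfies $\mathrm P(\theta)$ for some $\theta<2\beta$. Proposition~\ref{clt} gives a Gaussian limit with variance $\beta^2/(2\beta-1)$. With \eqref{pilot} and Lemma~\ref{uncond}(i), this proves \eqref{nominal}.

For the second assertion we show that, under \eqref{gumbel} or \eqref{R},
\begin{equation}\label{tightness}
\mathcal T_n(\beta)\text{ is tight}\quad\Longrightarrow\quad\beta_c\le\beta.
\end{equation}
Lemma~\ref{uncond}(ii) provides an admissible sequence along which $\mathcal T_n(\beta)$ is conditionally tight. By \eqref{pilot}, so is $\sqrt N\{\Gamma(\hb)-1\}$. Proposition~\ref{necessary} gives $\mathrm P(\theta)$ for all $\theta>2\beta$, and Lemma~\ref{level}(iii) transfers this to the levels $k/n$.\qed

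\subsection{Proof of Theorem \ref{th2}: One power forces the Gumbel domain}
By \eqref{tightness}, $\beta_c\le\beta$. Once \eqref{gumbel} is proved, the remaining assertions follow from Theorem~\ref{th1}.

\emph{Step 1: every small level is used.} Let $n(v)=\max\{n:k_n/n\ge v\}$ and $N(v)=k_{n(v)}p(v)$. Since $k_n$ is nondecreasing, $k_n/(n+1)<v\le k_n/n$ at $n=n(v)$. Thus any sequence $v_j\to0$ is admissible for the sample sizes $n(v_j)$. This has two consequences.
\begin{enumerate}
\item[(a)] The pairs $(S_{v_j},N(v_j))$ satisfy $\mathrm P(\theta)$ for every $\theta>2\beta$.
\item[(b)] If they satisfy $\mathrm P(\theta)$ for some $\theta<2\beta$, and $S_{v_j}\to S$, then $S$ satisfies \eqref{identity}.
\end{enumerate}
Assertion (a) follows from $\beta_c\le\beta$ and Lemma~\ref{level}(iii). For (b), the same lemma shows that every admissible sequence for the sizes $n(v_j)$ inherits the two hypotheses. By Proposition~\ref{clt} and Lemma~\ref{uncond}(i), $\mathcal T_{n(v_j)}(\beta)$ has a centered normal limit with variance $(2\beta-1)\int_0^\infty e^{-2\beta u}S(u)^{-1}du$. This variance must be one.

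By \eqref{K}, there is $c_0\in(1,2)$ such that, for large $n$ and $2^in\le n'<2^{i+1}n$, $i\ge0$,
\[
k_{n'}/n'\le c_0(c_0/2)^i\,k_n/n.
\]
Hence, if $v'/v$ stays bounded away from $0$ and $\infty$, so do $n(v')/n(v)$ and $k_{n(v')}/k_{n(v)}$.

\emph{Step 2: shifts of a limiting shape.} By Helly's theorem, it suffices to show that $v_j\to0$ and $S_{v_j}\to S$ imply $S(u)=e^{-u}$. By (a), $S$ is positive everywhere, and Fatou's lemma gives $\int S\le1$. Put
\begin{equation}\label{graph}
I(t)=1-\int_0^tS>0,\qquad
\mathcal G=\{(t,s):t\ge0,\ S(t)\le s\le S(t-)\},\qquad w(t,s)=\frac{s}{I(t)},
\end{equation}
and let $w_*=\inf_{\mathcal G}w$.

Fix $(t,s)\in\mathcal G$. The function $d_j(x)=\{Q(xv_j)-Q(v_j)\}/\{\gamma_1p(v_j)\}$ is continuous and nonnegative on $(0,1]$ and vanishes at $1$. So there is $x_j\in(0,1]$ with
\[
d_j(x_j)-\log x_j=t-\log s.
\]
By Lemma~\ref{level}(i), every limit point of $(d_j(x_j),x_j)$ lies in $\mathcal G$. The map $(t,s)\mapsto t-\log s$ is injective on $\mathcal G$, so $(d_j(x_j),x_j)\to(t,s)$. For the levels $v_j'=x_jv_j$ and $w=w(t,s)$, the same lemma gives
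\[
p(v_j')/p(v_j)\to1/w,\qquad S_{v_j'}(u)\to S(t+u/w)/s.
\]

\emph{Step 3: the variance identity.} Applying (a) to the levels $v_j'$, at points of $\mathcal G$ where $w$ is close to $w_*$, gives
\begin{equation}\label{finite}
\int_0^\infty\frac{e^{-zx}}{S(x)}\,dx<\infty\qquad\text{for every }z>2\beta w_*.
\end{equation}
Suppose that $w=w(t,s)>w_*$. Choose a second point of $\mathcal G$ with value $w''<w$, and let $v_j''$ be its levels. Then $p(v_j')/p(v_j'')\to w''/w<1$, and $N(v_j')/N(v_j'')$ is bounded away from $0$ and $\infty$ by Step~1. Assertion (a) for $v_j''$ and Lemma~\ref{level}(ii) show that $v_j'$ satisfies $\mathrm P(\theta)$ for some $\theta<2\beta$. Thus (b) applies to $v_j'$. After a change of variable it reads
\begin{equation}\label{shifted}
w^2I(t)\int_0^\infty\frac{e^{-2\beta wx}}{S(t+x)}\,dx=\frac1{2\beta-1}
\qquad\text{whenever }(t,s)\in\mathcal G\text{ and }w=w(t,s)>w_*.
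\end{equation}
Proposition~\ref{rigid} now gives $S(u)=e^{-u}$.\qed

\subsection{Proof of Theorem \ref{th3}: Exceptional censoring distributions}
For $1\le r<2\beta$, let $S^\circ(u)=\exp\{-r(u-1+1/r)_+\}$. This shape has integral one, and
\[
\int_0^\infty\frac{e^{-2\beta u}}{S^\circ(u)}\,du=\frac{1+f(r)}{2\beta},\qquad f(r)=\frac{re^{-2\beta(1-1/r)}}{2\beta-r}.
\]
We have $f(1)=1/(2\beta-1)$ and $(\log f)'(1)=(2\beta-1)^{-1}-(2\beta-1)<0$. Also $f(r)\to\infty$ as $r\uparrow2\beta$. So we can fix $r\in(1,2\beta)$ with $f(r)=f(1)$, and then $S^\circ$ satisfies \eqref{identity}. Splitting the integral at $x$ shows that, for $0\le x\le\infty$, the shape
\[
S^{[x]}(u)=e^{-\min(u,x)}S^\circ((u-x)_+)
\]
also has integral one and satisfies \eqref{identity}.

For $j\ge1$, put $y_j=(2r)^j$ and call $[y_j,\,y_j+(r-1)r^{-j}]$ the $j$th gap. Let $q$ be continuous and piecewise linear with $q(0)=0$. Give it slope $1$ on $[0,y_1]$ and on the gaps, and slope $r^{-j}$ on the rest of $[y_j,y_{j+1}]$. Both $q(y)$ and $y-q(y)$ are nondecreasing and tend to infinity. Thus $\bH(e^{q(y)})=e^{-y}$ and $\bG(x)=x\bH(x)$, $x\ge1$, define a continuous $G$ with unbounded support.

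Let $v=e^{-y}$, with $y\in[y_j,y_{j+1}]$ outside the $j$th gap. Put $x=y_{j+1}-y$. Uniformly as $j\to\infty$,
\[
p(v)=\int_0^\infty q'(y+z)e^{-z}dz
=r^{-j}\big\{1-e^{-x}+e^{-x}(1-1/r)+e^{-x}/r+o(1)\big\}\sim r^{-j}.
\]
The limit points of $S_v$ at these levels are the shapes $S^{[x]}$. At $y=y_{j+1}$ the limit is $S^\circ$, so \eqref{gumbel} fails.

Let $\chi=\log r/\log(2r)$. Then $p(e^{-y})\asymp y^{-\chi}$ for all large $y$, including those in the gaps. Take $k=\lfloor(\log n)^{3\chi/2}\rfloor$. Conditions \eqref{standing} and \eqref{K} hold, and $kp_n^2\to0$.

The density of $\log\widehat v$ at $\log v$ is $(k+1)\Pp\{\mathrm{Bin}(n,v)=k+1\}=O(\sqrt k)$. At most one gap lies within distance one of $\log(n/k)$, and its length is $O(p_n)$. Hence $-\log\widehat v$ falls in a gap with probability $O(\sqrt k\,p_n)+o(1)\to0$.

At admissible levels outside the gaps, the hazard rate of $S_v$ is at most $r+o(1)$ up to the point corresponding to $y_{j+2}$. At that point $S_v$ is already smaller than $1/N$. So $\mathrm P(\theta)$ holds for $r<\theta<2\beta$. By Proposition~\ref{clt}, every subsequential conditional limit of $\mathcal T_n(\beta)$ at these levels is standard normal. The argument of Lemma~\ref{uncond}(i), restricted to these levels, proves \eqref{nominal}.\qed

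\subsection{Proof of Theorem \ref{th4}: Inference without a limiting shape}
(i) Every admissible sequence satisfies $\mathrm P(\theta)$ for some $\theta<2\beta$. Every subsequence has a further subsequence along which the shapes converge, and there Proposition~\ref{clt} gives the standard normal limit. Lemma~\ref{uncond}(i) completes the proof.

(ii) By Lemma~\ref{level}, the condition that $NS(u)\to\infty$ for all $u$ is the same for all admissible sequences. If it holds, then $pY(u)\toP\infty$, and $J(u)\toP1$ because $m$ is bounded. Consistency follows from \eqref{lln} and Lemmas~\ref{exponent} and~\ref{uncond}(i).

Conversely, suppose that $\hg$ is consistent. By Lemmas~\ref{uncond}(ii) and~\ref{exponent}, $\Gamma(\beta)\toP1$ along some admissible sequence. Fatou's lemma and Lemma~\ref{moment} give $pY(u)\toP\infty$ for every $u$. Therefore $NS(u-)=\Ep\,pY(u)\to\infty$.\qed

\subsection{Proof of Theorem \ref{th5}: Extreme quantiles}
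The difference $\widehat L_n-L_n$ is, up to sign, the Nelson--Aalen martingale stopped when at most $k$ observations remain at risk. Its second moment equals its expected sum of squared jumps, which is at most $\sum_{i>k}i^{-2}\le1/k$. By \eqref{vonmises}, $\log(q_n/t_n)=\gamma_1L_n\{1+O(\varepsilon_n)\}$ with probability tending to one. Since $N_n\le2k$ and $L_n\toP\infty$,
\[
\log(\widehat q_n/q_n)/\widehat L_n=\hg-\gamma_1+o_\Pp(N_n^{-1/2}).
\]
Also $k\widehat p_k/N_n\toP1$, by \eqref{pilot} and Lemma~\ref{level}(iii). Tightness of either studentized statistic therefore implies $\hg\toP\gamma_1$, and the two statistics then differ by $o_\Pp(1)$.\qed

\subsection{Proof of Proposition \ref{bounded}: Polynomial endpoint}
Karamata's theorem gives $\gamma_1p(v)\sim\{\log x^*-Q(v)\}/(\lambda+1)$. This is regularly varying in $v$, so every admissible sequence gives a conditional model. Moreover $S_v(u)\to\{1-u/(\lambda+1)\}_+^\lambda$, and the right endpoint of $S_v$ tends to $\lambda+1$.

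By \eqref{lln}, $A(u)\toP u$ for $u<\lambda+1$. The compensator gives $\Ep\{A(\infty)-A(u)\}\le\lambda+1-u+o(1)$ for such $u$. Hence $A(u)\to\min(u,\lambda+1)$ uniformly in probability, and
\[
\Gamma(\beta)\toP\beta^2\int_0^{\lambda+1}ue^{-\beta u}du.
\]
Lemmas~\ref{exponent} and~\ref{uncond}(i) give the result.\qed

\section{Auxiliary results}\label{appB}
Lemmas~\ref{moment}--\ref{linear} and Propositions~\ref{clt}--\ref{necessary} concern an arbitrary conditional model \eqref{cond} and a fixed $\beta>0$.

\begin{lemma}[Change of level]\label{level}
For small levels $v,v'$, put $d=\{Q(v')-Q(v)\}/\{\gamma_1p(v)\}$ and $r=p(v')/p(v)$.
\begin{enumerate}
\item[(i)] The function $Q$ is continuous near zero, $0<p(v)\le2$, and
\[
S_{v'}(u)\ge(v/v')\,S_v((d+ru)_+),
\]
with equality if $d+ru\ge0$. If $v'\le v$, then $S_v(d)\le v'/v\le S_v(d-)$ and $r=(v/v')(1-\int_0^dS_v)$.
\item[(ii)] Consider sequences with $d$ and $\log(v/v')$ bounded, $r\to r_0>0$, $N\to\infty$ and $\log N'/\log N\to1$. If $(S_v,N)$ satisfies $\mathrm P(\theta)$, then $(S_{v'},N')$ satisfies $\mathrm P(\theta')$ for every $\theta'>r_0\theta$.
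\item[(iii)] Assume \eqref{gumbel} or \eqref{R}. If $v=k/n$ and $v'$ is admissible, then $d\to0$ and $r\to1$. Along any subsequence, $(S_v,kp(v))$ and $(S_{v'},kp(v'))$ have the same limiting shapes and the same critical power.
\end{enumerate}
\end{lemma}
\begin{proof}
Near $x^*$ we have $\varrho\ge1/2$, so $e^{t/(2\gamma_1)}\bH(e^t)$ is nonincreasing there. This gives $p(v)\le2$ and
\begin{equation}\label{lipschitz}
|Q(v')-Q(v)|\le2\gamma_1|\log(v/v')|.
\end{equation}
We have $p(v)>0$ because $H$ has no atom at $x^*$. The rest of (i) follows from \eqref{shape} and the definition of a quantile.

For (ii), the inequality $u\le(\log N')/\theta'$ eventually implies $(d+ru)_+\le(\log N)/\theta$. Part (i) then gives $S_{v'}(u)\ge ce^{-\theta'u}$.

For (iii), definition \eqref{shape} gives $|v'r-v|\le\max(v,v')|d|$, so $d\to0$ implies $r\to1$. Under \eqref{R}, the bound \eqref{lipschitz} gives $d=O(1/(p_n\sqrt k))\to0$. Under \eqref{gumbel}, when $v'\le v$, the inequality $S_v(d-)\ge v'/v\to1$ forces $d\to0$. When $v'>v$, exchange the two levels. The last assertion follows by applying (i) and (ii) in both directions.
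\end{proof}

\begin{lemma}[Conditioning on the level]\label{uncond}
Let $\Xi_n$ be a sequence of statistics.
\begin{enumerate}
\item[(i)] If the law of $\Xi_n$ given $\widehat v=v_n$ has the same weak limit for every admissible sequence, then $\Xi_n$ has that limit.
\item[(ii)] If $\Xi_n$ is tight, or tends to zero in probability, then the same holds conditionally along some admissible sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the conditional expectation of each bounded continuous function converges uniformly on every window $|nv/k-1|\le Ck^{-1/2}$. For large $C$, the window contains $\widehat v$ with probability close to one.

For (ii), fix a window that has probability at least $1/2$ for all large $n$. Choose $C_j$ and $n_j$ such that $\Pp(|\Xi_n|>C_j)\le8^{-j}$ for $n\ge n_j$. By Markov's inequality, with probability at least $1-\sum_{j\ge1}4^{-j}=2/3$,
\[
\Pp(|\Xi_n|>C_j\mid\widehat v)\le2^{-j}\quad\text{for all }j\text{ with }n_j\le n.
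\]
Some point $v_n$ of the window therefore has this property. If $\Xi_n\toP0$, apply this argument to a tight sequence $c_n\Xi_n$ with $c_n\to\infty$.
\end{proof}

\begin{lemma}[A first-moment bound for all censoring laws]\label{moment}
For fixed $b>0$ and deterministic $a=a_n\ge0$,
\[
0\le\Pi_a(b)\le1,\qquad\Ep\,\Gamma_a(b)\le(1-\varepsilon)^{-1}.
\]
If $\liminf\Ep\,\Gamma_a(b)\ge1$, then $h(a+U)\toP0$ and $J(a+U)\toP1$ for every fixed $U>0$.
\end{lemma}
\begin{proof}
The bound on $\Pi_a$ follows from $xe^{-x}\le1-e^{-x}$ by telescoping. For the rest, measure time from $a$ and replace $A$ by its increment from $a$. Put
\[
R=e^{-bA},\qquad\phi(x)=\frac{1-e^{-bx}}x,\qquad
\chi(x)=\frac{b^2e^{-bx}}{\phi(x)^2}=\Big\{\frac{bx/2}{\sinh(bx/2)}\Big\}^2,\qquad
\Phi(u)=\int_0^uJ\phi(h)\rho\,ds.
\]
The functions $\phi$ and $\chi$ are strictly decreasing, and $\chi(0+)=1$.

The process $R+\int R\,d\Phi$ is a martingale. By integration by parts, so is $R(1+\Phi)+\int R\Phi\,d\Phi$. Both are bounded on bounded time intervals. With $W=R(U)\{1+\Phi(U)\}$, and $\mathcal F_U$ the history up to time $U$, it follows that
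\begin{equation}\label{stopping}
\Ep\int_0^UR\Phi\,d\Phi=1-\Ep W,\qquad\Ep\Big(\int_U^\infty R\Phi\,d\Phi\Bigm|\mathcal F_U\Big)\le W.
\end{equation}
Because $h$ is nondecreasing, $\Phi(u)\ge(1-\varepsilon)u\phi(h(u))$ whenever $J(u)=1$. Compensation therefore gives
\[
\Ep\,\Gamma_a(b)=b^2\,\Ep\int_0^\infty uRe^{-bh}J\rho\,du\le\frac1{1-\varepsilon}\,\Ep\int_0^\infty\chi(h)R\Phi\,d\Phi.
\]
Fix $\eta>0$ and let $\Omega=\{h(U)\ge\eta\text{ or }J(U)=0\}$. On $\Omega$ we have $\chi(h)\,d\Phi\le\chi(\eta)\,d\Phi$ after time $U$. By \eqref{stopping} and $W\ge R(U)$,
\[
(1-\varepsilon)\,\Ep\,\Gamma_a(b)\le1-\{1-\chi(\eta)\}\,\Ep\{R(U)\ind_\Omega\}.
\]
This proves the moment bound. If $\liminf\Ep\,\Gamma_a(b)\ge1$, then $\Ep\{R(U)\ind_\Omega\}\to0$. Since $\Ep A(U)\le2U$, the variable $1/R(U)$ is tight, so $\Pp(\Omega)\to0$.
\end{proof}

\begin{lemma}[The estimated exponent]\label{exponent}
We have $\Gamma(\hb)-\Gamma(\beta)=O_\Pp(N^{-1/2})$. If $A(u)\toP u$ for every fixed $u$, this difference is $o_\Pp(N^{-1/2})$ and $\Gamma(\beta)\toP1$.
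\end{lemma}
\begin{proof}
As in NGM, we differentiate in the exponent:
\[
\Gamma'(b)=\int_0^\infty(2b-b^2A)\,ue^{-bA}\,dA.
\]
For $b\in[\beta/2,2\beta]$, the integrand is at most $Cue^{-\beta A/4}$ in absolute value. So $\sup_b|\Gamma'(b)|\le C\,\Gamma(\beta/4)=O_\Pp(1)$ by Lemma~\ref{moment}. The first claim follows from \eqref{pilot}.

The part of the integral over $(U,\infty)$ is at most $Ce^{-\beta A(U)/4}\{U+\Gamma_U(\beta/4)\}$. If $A(u)\toP u$, the convergence is locally uniform by monotonicity. Letting $n\to\infty$ and then $U\to\infty$ gives, uniformly in $b$,
\[
\Gamma'(b)\toP\int_0^\infty(2b-b^2u)ue^{-bu}du=0.
\]
In the same way $\Gamma(\beta)\toP\beta^2\int_0^\infty ue^{-\beta u}du=1$.
\end{proof}

From now on $R=e^{-\beta A}$, the function $\phi$ is taken at $b=\beta$, and the argument $\beta$ of $\Gamma_a$ and $\Pi_a$ is omitted. Splitting the integral at $a$ gives the exact identity
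\begin{equation}\label{split}
\Gamma=B(a)+R(a)(\zeta_a-1),
\end{equation}
where
\[
B(a)=\beta^2\int_0^auR\,dA+(1+\beta a)R(a),\qquad\zeta_a=\Gamma_a-\beta a(1-\Pi_a).
\]

\begin{lemma}[Linearization up to a cutoff]\label{linear}
Let $a=O(\log N)$ be deterministic, with $(1+a)h_0(a)\to0$ and $J(a)\toP1$. Put
\begin{gather*}
\xi_i=\beta\int_0^ae^{-\beta u}h_0\,d\mathsf M_i,\qquad
\sigma^2=\beta^2\int_0^ae^{-2\beta u}h_0\,du,\\
\omega=\int_0^ae^{-\beta u}\Big\{h_0(u)+\int_0^uh_0\Big\}^{1/2}du.
\end{gather*}
Then $\sup_{u\le a}|A(u)-u|\toP0$, $A(a)-\int_0^a\rho=O_\Pp\big((\int_0^ah_0)^{1/2}\big)$, and
\[
B(a)-1=-\sum_{i=1}^k\xi_i+b_n+o_\Pp(\sigma+\omega+N^{-1/2}),
\]
where $b_n$ is deterministic and $|b_n|\le C(1+a)\int_0^ae^{-\beta u}h_0\,du$. The $\xi_i$ are independent, identically distributed and centered, and
\begin{equation}\label{summands}
k\Var\xi_1=\sigma^2\{1+O(\varepsilon)\},\qquad
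|\xi_i|\le C\Big\{\sup_{u\le a}e^{-\beta u}h_0(u)+\int_0^ae^{-\beta u}h_0\,du\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The process $h_0(u)/h(u)=Y(u)/\{kS(u-)\}$ is a martingale in its own filtration, with mean one and variance at most $ph_0(u)$. By Doob's inequality,
\begin{equation}\label{risk}
\sup_{u\le a}|h(u)/h_0(u)-1|\toP0.
\end{equation}
With probability tending to one, $A-\int\rho$ therefore agrees on $[0,a]$ with the martingale $\widetilde A=\int\ind_{\{h\le2h_0\}}Jh\,d\mathsf M$. This martingale satisfies $\Ep\widetilde A(u)^2\le4\int_0^uh_0$. Since $\varepsilon a\to0$, the two assertions about $A$ follow.

Put $K(u,x)=(1+\beta u)\phi(x)-\beta^2ue^{-\beta x}$. Then $K(u,0)=\beta$ and $|\partial_xK|\le C(1+u)$. Computing the jumps of $B$ gives $dB=\beta R\,du-R(u-)K(u,h)\,dA$. On $\{J(a)=1\}$, therefore,
\[
B(a)-1=-\int_0^aR(u-)K(u,h)h\,d\mathsf M+\int_0^aR\{\beta-K(u,h)\}\,du+\int_0^aRK(u,h)(1-\rho)\,du.
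\]
The first integrand is predictable and equals $\beta e^{-\beta u}h_0\{1+o_\Pp(1)\}$ uniformly. By Lenglart's inequality, the first term is $-\sum\xi_i+o_\Pp(\sigma)$. The third term is $O_\Pp(\varepsilon)$.

Let $b_n=\int_0^ae^{-\beta u}\{\beta-K(u,h_0)\}du$. With probability tending to one, the second term differs from $b_n$ by at most
\[
C(1+a)h_0(a)\int_0^ae^{-\beta u}\big\{|\widetilde A(u)|+\varepsilon u+|h_0/h-1|\big\}du.
\]
The integral has expectation $O(\omega+\varepsilon)$, and the factor in front tends to zero. This proves the expansion. Finally, \eqref{summands} holds because $\mathsf M_i$ has at most one jump and has intensity $p\rho(u)\ind_{\{u_i\ge u\}}$.
\end{proof}

\begin{proposition}[Gaussian limit for a general shape]\label{clt}
Suppose that $\mathrm P(\theta)$ holds for some $\theta<2\beta$ and that the shapes converge to $S_\infty$. Then
\[
\sqrt N\{\Gamma(\hb)-1\}\toD\mathcal N(0,\mathcal V),\qquad N\widehat s^{\,2}\toP\mathcal V,\qquad
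\mathcal V=\beta^2\int_0^\infty\frac{e^{-2\beta u}}{S_\infty(u)}\,du\in(0,\infty).
\]
\end{proposition}
\begin{proof}
Choose $\theta'\in(\theta,2\beta)$ and put $a=(\log N)/\theta'$. On $[0,a]$ we have $h_0(u)\le Ce^{\theta u}/N$, so $h_0(a)$ is at most a constant times a negative power of $N$. By \eqref{cond}, $\Ep Y(a)/m=1/\{mph_0(a)\}\to\infty$. Hence $J(a)\toP1$, and Lemma~\ref{linear} applies.

Dominated convergence gives $N\sigma^2\to\mathcal V$. Furthermore,
\[
\omega=O(N^{-1/2}),\qquad|b_n|\le C(1+a)h_0(a)^{1/2}\omega=o(N^{-1/2}),\qquad|\xi_i|\le Ch_0(a)^{1/2}N^{-1/2}.
\]
Lindeberg's theorem gives $\sqrt N\{B(a)-1\}\toD\mathcal N(0,\mathcal V)$. By Lemma~\ref{moment}, the last term in \eqref{split} is $O_\Pp(ae^{-\beta a})=o_\Pp(N^{-1/2})$. Lemma~\ref{exponent} replaces $\beta$ by $\hb$.

In the expression \eqref{repr} for $\widehat s^{\,2}$, the part over $(a,\infty)$ is at most $\{e^{-\hb A(a)}\Pi_a(\hb)\}^2=o_\Pp(1/N)$. By \eqref{pilot}, \eqref{risk} and $\sup_{u\le a}|A(u)-u|\toP0$, the remaining part is
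\[
\{1+o_\Pp(1)\}\,\beta^2\int_0^ae^{-2\beta u}h_0^2\,d\mathsf N.
\]
Apart from the first factor, this is a sum of $k$ independent nonnegative terms, each uniformly $o(1/N)$, with total mean $\sigma^2\{1+o(1)\}$. Its variance is thus $o(N^{-2})$, and $N\widehat s^{\,2}\toP\mathcal V$.
\end{proof}

\begin{proposition}[Tightness controls the far tail]\label{necessary}
If $\sqrt N\{\Gamma(\hb)-1\}$ is tight, then $\mathrm P(\theta')$ holds for every $\theta'>2\beta$.
\end{proposition}
\begin{proof}
By Lemma~\ref{exponent}, $\Gamma-1=O_\Pp(N^{-1/2})$. Suppose that $\mathrm P(\theta')$ fails, and fix $\theta\in(2\beta,\theta')$. Along a subsequence there are numbers $\eta_n\to0$, with $\eta_n\ge1/\log N$, such that
\[
L:=\inf\{u\ge0:S(u)\le\eta_ne^{-\theta u}\}\le(\log N)/\theta'.
\]
Put $\tau_0=e^{\theta L}/(N\eta_n)$. Then $\tau_0\le N^{-c}$ and $N^{-1/2}=o(e^{-\beta L})$. By the definition of $L$ and right continuity,
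\begin{equation}\label{first}
h_0(u)\le\tau_0e^{-\theta(L-u)}\quad(u\le L),\qquad h_0(u)\ge\tau_0\quad(u>L).
\end{equation}
We first show that the risk set does not collapse just after $L$. We then show that the observations up to a point just beyond $L$ produce fluctuations much larger than $N^{-1/2}$.

\emph{Step 1: the risk set after $L$.} Lemma~\ref{linear} applies with $a=L$, since $\Ep Y(L)/m\ge1/(mp\tau_0)\to\infty$. As $\theta>2\beta$, the bound \eqref{first} gives
\[
\sigma+\omega\le Ce^{-\beta L}\sqrt{\tau_0},\qquad|b_n|\le C(1+L)e^{-\beta L}\tau_0.
\]
Thus $B(L)-1=o_\Pp(e^{-\beta L})$ and $R(L)=e^{-\beta L}\{1+o_\Pp(1)\}$. Identity \eqref{split} yields $\zeta_L\toP1$.

Now $\Gamma_L\ge\max(\zeta_L,0)$ and $\Ep\,\Gamma_L\le1+o(1)$. Hence $\Gamma_L\to1$ in $L^1$, and consequently $L(1-\Pi_L)\toP0$. By Lemma~\ref{moment} and \eqref{lln}, for every fixed $U$,
\[
h(L+U)\toP0,\qquad J(L+U)\toP1,\qquad A(L+U)-A(L)\toP U.
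\]
The inequality $1-e^{-x}-xe^{-x}\ge x^2e^{-x}/2$ gives
\[
1-\Pi_L\ge\frac{\beta^2}2\int_{(L,\infty)}\frac{R}{R(L)}\,h\,dA
\ge\frac{\beta^2}2\,h(L+3)\,\frac{R(L+4)}{R(L)}\,\{A(L+4)-A(L+3)\}.
\]
Therefore $(1+L)h(L+3)\toP0$. Since $\Ep(1/h)=1/h_0$, we conclude that
\begin{equation}\label{nocollapse}
(1+L)h_0(L+3)\to0.
\end{equation}

\emph{Step 2: choice of the cutoff.} Put $\tau(u)=\int_L^uh_0$. If $h_0(u)>\tau(u)^{3/4}$ throughout $[L+1,L+2]$, integration gives $\tau(L+2)\ge4^{-4}$, contrary to \eqref{nocollapse}. So we can choose $a\in[L+1,L+2]$ with $h_0(a)\le\tau(a)^{3/4}$. Write $\tau=\tau(a)$. Then $\tau\ge\tau_0$ and $(1+L)\tau\to0$.

Lemma~\ref{linear} applies with this $a$. From \eqref{first} and \eqref{summands} we obtain
\begin{gather*}
\int_0^ah_0\le C\tau,\qquad\sigma\asymp e^{-\beta L}\sqrt\tau,\qquad\omega\le C\sigma,\qquad N\sigma^2\ge c/\eta_n\to\infty,\\
b_n=o(e^{-\beta L}),\qquad|\xi_i|\le Ce^{-\beta L}\tau^{3/4}=o(\sigma).
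\end{gather*}
In particular, $\Gamma-B(a)=o_\Pp(e^{-\beta L})$.

\emph{Step 3: symmetrization.} Keep the observations with $u_i>a$. Replace each other pair $(u_i,\delta_i)$ by an independent draw from its law given $u_i\le a$. Mark the new sample by $\dagger$. It has the same distribution as the original sample and the same value of $\zeta_a$. By \eqref{split} and Lemma~\ref{linear},
\[
\Gamma^\dagger-B^\dagger(a)=\frac{R^\dagger(a)}{R(a)}\{\Gamma-B(a)\}
=\{1+O_\Pp(\sqrt\tau)\}\{\Gamma-B(a)\}=\Gamma-B(a)+o_\Pp(\sigma).
\]
Since $\Gamma-\Gamma^\dagger=O_\Pp(N^{-1/2})=o_\Pp(\sigma)$, we get $B(a)-B^\dagger(a)=o_\Pp(\sigma)$. The deterministic term $b_n$ cancels in this difference, so
\begin{equation}\label{toosmall}
\sum_{i=1}^k(\xi_i-\xi_i^\dagger)=o_\Pp(\sigma).
\end{equation}

\emph{Step 4: the variance in \eqref{toosmall}.} Put $q=S(a)\in(0,1/2)$, and define a measure on $[0,a]$ by
\[
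\nu(du)=\frac q{1-q}\,\frac{p\rho(u)}{S(u)}\,du.
\]
Its density is at most $8$. Its mass is at most one, because $-dS\ge p\rho S\,du$ implies $\int_0^ap\rho/S\,du\le1/q-1$. Let $W$ be the random variable that equals $e^{-\beta u}$ with probability $\nu(du)$ and equals zero with the remaining probability.

The centered variable $\xi_1$ takes the constant value $-(\beta/k)\int_0^ae^{-\beta u}\rho/S\,du$ on $\{u_1>a\}$. With $D_n=\beta^2(1-q)/(qNp)$, it follows that
\[
k\Var\xi_1=D_n\,\Ep W^2,\qquad k\Var\Ep(\xi_1\mid\ind_{\{u_1>a\}})=D_n(\Ep W)^2.
\]
The sum in \eqref{toosmall} therefore has variance $2D_n\Var W$. For a small constant $\eta=\eta(\beta)>0$, the density bound gives
\[
\Pp(|W-\Ep W|\le\eta\,\Ep W)\le\frac8\beta\log\frac{1+\eta}{1-\eta}\le\frac12.
\]
Hence $\Var W\ge\eta^2(\Ep W)^2/2$, which implies $\Var W\ge c\,\Ep W^2$.

The sum in \eqref{toosmall} thus has variance at least $c\sigma^2$. Its terms are independent, centered and uniformly $o(\sigma)$. Lindeberg's theorem contradicts \eqref{toosmall}.
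\end{proof}

\begin{proposition}[Rigidity of the variance identity]\label{rigid}
Let $\beta>1$, and let $S:[0,\infty)\to(0,1]$ be nonincreasing and right-continuous, with $\int S\le1$. Define $I$, $\mathcal G$, $w$ and $w_*$ as in \eqref{graph}. If \eqref{finite} and \eqref{shifted} hold, then $S(u)=e^{-u}$.
\end{proposition}
\begin{proof}
For $t\ge0$ and $z>w_*$, put
\[
\Psi(t,z)=z^2I(t)\int_0^\infty\frac{e^{-2\beta zx}}{S(t+x)}\,dx.
\]

\emph{Step 1: continuity.} Suppose that $S(t)<S(t-)$ for some $t\ge0$. By \eqref{shifted}, the analytic function $\Psi(t,\cdot)$ is constant on an interval, and hence on $(w_*,\infty)$. This is impossible because $\Psi(t,z)\ge zI(t)/(2\beta)$. So $S$ is continuous and $S(0)=1$. Write $w(t)=S(t)/I(t)$. This function is continuous, $w(0)=1$, and
\begin{equation}\label{recover}
I(t)=e^{-\int_0^tw},\qquad S(t)=w(t)e^{-\int_0^tw}.
\end{equation}
It remains to show that $w$ is constant.

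\emph{Step 2: the two branches.} Consider the probability density on $[0,\infty)$ proportional to $e^{-2\beta zx}/S(t+x)$. Let $\mu$ be its mean, $\varsigma^2$ its variance and $f_0$ its value at zero. By \eqref{finite} and the continuity of $S$, the functions $\Psi$ and $\mu$ are continuously differentiable in $(t,z)$. With $D(t,z)=\beta\mu-1/z$,
\begin{equation}\label{derivatives}
\partial_t\log\Psi=2\beta z-w(t)-f_0,\quad\partial_z\log\Psi=-2D,\quad
\partial_t\mu=f_0\mu-1,\quad\partial_z\mu=-2\beta\varsigma^2.
\end{equation}
Let $O=\{t>0:w(t)>w_*\}$, an open set. At $z=w(t)$ with $t\in O$, we have $\Psi=w(t)/f_0$. So \eqref{shifted} gives
\begin{equation}\label{fzero}
f_0=(2\beta-1)w(t),\qquad\text{and hence}\qquad\partial_t\log\Psi=0.
\end{equation}
Let $E=\{t\in O:D(t,w(t))=0\}$, which is closed in $O$. On $O\setminus E$, the implicit function theorem applied to $\Psi=1/(2\beta-1)$ shows that $w$ is differentiable with $w'=0$.

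If $E$ is empty, the continuous function $w$ is constant on each component of $O$ and equals $w_*$ on $(0,\infty)\setminus O$. It has countable range and is therefore constant. So it suffices to prove that $E$ is empty.

\emph{Step 3: the branch $D=0$ cannot be left within $O$.} Suppose that a component of $O\setminus E$ has its left endpoint $t_1$ in $E$. On this component $w$ is a constant $w_1>w_*$. By \eqref{derivatives} and \eqref{fzero}, the function $\mu(t)=\mu(t,w_1)$ solves
\[
\mu'=(2\beta-1)w_1\mu-1,\qquad\mu(t_1)=\frac1{\beta w_1}>\frac1{(2\beta-1)w_1}.
\]
Thus $\mu$ is strictly increasing. A finite right endpoint of the component would have $w=w_1$ and $D>0$, and would itself belong to $O\setminus E$. The component is therefore $(t_1,\infty)$. But then \eqref{recover} makes $S$ exponential on $[t_1,\infty)$, which gives $\mu(t_1)=1/\{(2\beta-1)w_1\}$, a contradiction.

Consequently, if $t_1\in E$ and $t_2\le\infty$ is the right endpoint of its component in $O$, then $[t_1,t_2)\subset E$.

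\emph{Step 4: $w$ increases on this branch.} Let $t\in E$, $z=w(t)$ and $\lambda=2\beta z$. Write $1/S(t+x)=\Lambda([0,x])$ for a positive measure $\Lambda$. The density of Step~2 is that of $X_1+X_2$, where $X_1$ is exponential with rate $\lambda$, and $X_2$ is independent of $X_1$ with law proportional to $e^{-\lambda x}\Lambda(dx)$.

Since $f_0=\lambda\,\Pp(X_2=0)$, equation \eqref{fzero} gives $\Pp(X_2>0)=1/(2\beta)$. Since $D=0$, we have $\mu=2/\lambda$ and $\Ep X_2=1/\lambda$. By the Cauchy--Schwarz inequality,
\[
\varsigma^2=\lambda^{-2}+\Var X_2=\Ep X_2^2\ge\frac{(\Ep X_2)^2}{\Pp(X_2>0)}=\frac1{2\beta z^2}.
\]
At $(t,w(t))$, the formulas \eqref{derivatives} now give
\[
\partial_tD=\beta-1>0,\qquad\partial_zD=z^{-2}-2\beta^2\varsigma^2\le(1-\beta)z^{-2}<0.
\]
The implicit function theorem applied to $D=0$ shows that $w'>0$ on $(t_1,t_2)$. So $w$ cannot return to $w_*$, and $t_2=\infty$.

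\emph{Step 5: the branch cannot continue forever.} Let $w(t)\uparrow w_\infty$. If $w_\infty=\infty$, then $S(t+1)\le I(t)$ decays faster than every exponential, contrary to \eqref{finite}. If $w_\infty<\infty$, then \eqref{recover} shows that $S(t)/S(t+x)$ is at most $e^{w_\infty x}$ for $t\ge t_1$, and tends to $e^{w_\infty x}$ as $t\to\infty$. By dominated convergence,
\[
w(t)\,\mu(t,w(t))\longrightarrow\frac1{2\beta-1}.
\]
On $E$ this product equals $1/\beta$. The two values differ because $\beta>1$. Hence $E$ is empty, $w\equiv1$, and $S(u)=e^{-u}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Andersen et al.(1993)]{ABGK} Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Balkema and de Haan(1974)]{BdH} Balkema, A.A. and de Haan, L. (1974). Residual life time at great age. \emph{Ann. Probab.} 2, 792--804.
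\bibitem[Beirlant et al.(2019)]{BWW} Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} 202, 31--56.
\bibitem[Bladt(2026)]{Bladt} Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.
\bibitem[Bladt et al.(2021)]{BAB} Bladt, M., Albrecher, H. and Beirlant, J. (2021). Trimmed extreme value estimators for censored heavy-tailed data. arXiv:2105.05523.
\bibitem[Bladt and Henningsen(2026)]{BH} Bladt, M. and Henningsen, T. (2026). Censored heteroscedastic extremes. arXiv:2608.09736.
\bibitem[Bladt and Rodionov(2023)]{BR} Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.
\bibitem[de Haan and Ferreira(2006)]{dHF} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
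\bibitem[Einmahl et al.(2008)]{EFG} Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.
\bibitem[Meraghni et al.(2025)]{MNS} Meraghni, D., Necir, A. and Soltane, L. (2025). Nelson--Aalen tail product-limit process and extreme value index estimation under random censorship. \emph{Sankhy\=a A}.
\bibitem[Necir et al.(2026)]{NGM} Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.
\bibitem[Worms and Worms(2014)]{WW14} Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} 17, 337--358.
\bibitem[Worms and Worms(2021)]{WW21} Worms, J. and Worms, R. (2021). Estimation of extremes for heavy-tailed and light-tailed distributions in the presence of random censoring. \emph{Statistics} 55, 979--1017.
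\end{thebibliography}
\end{document}
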